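# Logarithmic overhead for non-anticipativity under decision dependent uncertainty with product scenario sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage stochastic programs with bounded decisions in which binary decisions determine when each of $I$ uncertain parameters is revealed. For Cartesian product scenario sets, Goel and Grossmann showed that most scenario pairs need no non-anticipativity constraint, and later work found the minimum number of pairs. This minimum still gives at least $\Lambda I/2$ conditional equalities, where $\Lambda$ is the number of scalar decisions to be linked conditionally, not counting the revealing decisions. We give an exact mixed-integer linear formulation of non-anticipativity with $O(\nu+\Lambda\log I)$ variables, constraints and nonzero coefficients, where $\nu$ is the number of original decision variables. When the other decisions are continuous, we prove that this order is optimal among formulations with at most two continuous variables per constraint, however many auxiliary variables they use. The construction rests on a graph with $O(N\log I)$ edges that realizes every partition of an $I$-dimensional grid of $N$ points into connected sets. The improvement is asymptotic in $I$ and concerns model size only.

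## 1. Introduction

In a multistage stochastic program, two scenarios must receive the same decisions for as long as the available information does not separate them. With *exogenous* uncertainty, the time of separation is known in advance. With the kind of *endogenous* uncertainty considered here, a parameter is learned only when an action such as drilling a field or starting a plant is taken. The equalities between scenarios then depend on the decisions, and they can far outnumber the variables of the model.

Jonsbråten et al. [13] initiated the study of such problems. Goel and Grossmann [7] modeled them with one disjunction for each pair of scenarios and each period. Their main result [7, Theorem 2] concerns scenario sets that are Cartesian products. It states that disjunctions are needed only for pairs that differ in one endogenous parameter and in nothing else.

Gupta and Grossmann [9] restricted the pairs further, to neighboring realizations of that parameter. Boland et al. [3] characterized the minimal sufficient sets of pairs for general scenario sets, and used a matroid structure to find sets of minimum cardinality. Hooshmand and MirHassani [11] also gave methods for finding minimum sets. Apap and Grossmann [1] removed the redundant pairs when both kinds of uncertainty are present, and Christian et al. [4] treated parameters that are revealed gradually.

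These results exhaust what can be gained by discarding pairs. On a product scenario set with $I$ endogenous parameters, the best choice of pairs still uses at least $I/2$ conditional equalities for each decision to be linked (see section 5).

In this paper we replace the factor $I$ by $O(\log I)$ for problems with bounded decisions (Theorem 1). The scenarios are linked through auxiliary variables placed on the vertices of a switching network. We also prove a matching lower bound for continuous decisions and formulations with at most two continuous variables per constraint (Theorem 2). This class contains our formulation and the big-M form of the pairwise constraints. With $S$ scenarios, two realizations per parameter and no exogenous uncertainty, the number of constraints spent on each continuous decision falls from order $\log S$ to order $\log\log S$.

Networks have been used to build extended formulations before, notably by Goemans [8] for the permutahedron. A general purpose network does not help here. By counting, a network that realizes all partitions of the $N$ endogenous realizations has $\Omega(N\log N)$ edges, and $\log N\ge I$. The closest construction known to us is that of Hromkovič et al. [12]. They obtain networks of size $O(N\log\log N)$ for shifts by powers of two, and use them to simulate hypercube communication steps that involve a bounded number of directions. In our problem the unrevealed parameters vary from scenario to scenario, so all $I$ directions may be in use at once. Handling this is the main step of the proof.

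Section 2 collects the facts about networks that we use. Sections 3 and 4 describe the problem and the notation, and section 5 recalls the pairwise model. The new model and the two theorems appear in section 6. The supporting propositions are proved in the appendices.

## 2. Background

Logarithms are to base 2 unless marked otherwise, and all constants in asymptotic notation are absolute.

A *network* is a finite undirected graph, possibly with parallel edges, in which some vertices are designated as *terminals*. It *realizes* a partition of its terminals if there is a set of edges, called *closed*, such that two terminals are joined by a path of closed edges exactly when they are in the same class.

We often take the union of networks that share no edges and meet only in vertices that are terminals of each network containing them. If each network is set to realize a partition, the union realizes the partition generated by all of these. This follows by cutting a path of closed edges at the terminals it visits.

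We use three published results. In each case the object can be constructed deterministically in time polynomial in $k$.

**Fact 1** (Beneš [2]). For every $k\ge1$ there is a directed acyclic graph with $k$ inputs, $k$ outputs and $O(k\log 2k)$ edges in which every bijection from inputs to outputs is carried by vertex-disjoint paths.

**Fact 2** (superconcentrators; Gabber and Galil [5]). For every $k\ge 1$ there is a directed acyclic graph with $k$ inputs, $k$ outputs and $O(k)$ edges in which every set of inputs can be joined, in some order, to every equally large set of outputs by vertex-disjoint paths.

**Fact 3** (Margulis–Gabber–Galil expanders; see Hoory et al. [10, Construction 8.1 and Theorem 8.2]). For every $k\ge2$ there are eight permutations of a set of $k^2$ points such that the average of their permutation matrices is symmetric and has second largest eigenvalue at most $5\sqrt2/8$.

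In Facts 1 and 2, no edge enters an input or leaves an output. We ignore the orientations when these graphs are used as networks.

## 3. Generic problem description

We use the setting of [7]. There are periods $t=1,\dots,T$ and sources of endogenous uncertainty $i=1,\dots,I$, with $I\ge2$. The exogenous vector $\xi=(\xi_1,\dots,\xi_T)$ ranges over a finite set $\Xi$. Source $i$ has a scalar or vector parameter $\theta_i$ with $q_i\ge2$ realizations. Since only the identity of a realization matters for non-anticipativity, we label them by $\Theta_i=\{0,\dots,q_i-1\}$.

Period $t$ opens with decisions $y_t$ and $b_t=(b_{1,t},\dots,b_{I,t})\in\{0,1\}^I$. Then $\xi_t$ is observed, and so is every $\theta_i$ with $b_{i,t}=1$ that is not already known. Decisions $x_t$ close the period. The problem may also have state variables $w_t$.

We assume that all components of $x_t$ and $y_t$ are bounded. After a translation, they lie in $[0,M]$ for some $M>0$.

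## 4. Notations and definitions

Let $\Theta=\Theta_1\times\dots\times\Theta_I$ and $N=|\Theta|\ge 2^I$. The scenario set is a nonempty set $\mathcal S\subseteq\Xi\times\Theta$ with $S$ elements $s=(\xi^s,\theta^s)$. It is *complete* if $\mathcal S=\Xi\times\Theta$, which is the hypothesis of [7].

The exogenous history of $s$ is $h_t^s=(\xi_1^s,\dots,\xi_t^s)$. We write $\mathcal H_t$ for the set of histories in period $t$, and $H_t=|\mathcal H_t|$. Put

$$\mathcal D(s,s')=\{i:\theta_i^s\ne\theta_i^{s'}\},\qquad \mathcal R_t^s=\{i: b_{i,\tau}^s=1\text{ for some }\tau\le t\},$$

so that $\mathcal R_0^s=\emptyset$. The decisions that follow the observations of period $t$ are

$$u_t^s=(x_t^s,y_{t+1}^s)\in[0,M]^{n_t},\qquad d_t^s=(u_t^s,b_{t+1}^s).$$

By convention, $y^s_{T+1}$ is empty and $b^s_{T+1}=0$. Let $\nu$ be the number of scalar variables in $(b,x,y)$, over all periods and scenarios, and let

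$$\Lambda=N\sum_{t=1}^T H_tn_t .$$

For complete $\mathcal S$, the number $\Lambda$ counts the components of the vectors $u_t^s$ after copies with equal $h_t^s$ and $\theta^s$ are identified. In that case $\Lambda\le\nu$.

The *cell* of scenario $s$ in period $t$ is

$$\mathcal C_t^s=\{\theta\in\Theta:\theta_i=\theta_i^s\text{ for all } i\in\mathcal R_t^s\}.$$

Its *anchor* $a_t^s$ is its coordinatewise smallest point. Thus $a_t^s$ agrees with $\theta^s$ on $\mathcal R_t^s$ and is zero elsewhere.

The *grid* on $\Theta$ joins two points if they differ in exactly one coordinate, and there by one. A partition of $\Theta$ is *connected* if each class induces a connected subgraph of the grid.

Finally, let $\kappa_i=q_1\cdots q_{i-1}$, with $\kappa_1=1$. The map $\kappa(\theta)=\sum_i\kappa_i\theta_i$ is a bijection from $\Theta$ to $\{0,\dots,N-1\}$.

## 5. Model

Let $p^s$ be the probability of scenario $s$ and $c^s$ its linear cost function. Let $\mathcal F^s$ be the set defined by its linear constraints, bounds and integrality restrictions. Fix a reference scenario $s_0$. The stochastic program is

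$$(P1)\qquad \min\ \sum_{s\in\mathcal S}p^s c^s(b^s,w^s,x^s,y^s)$$

subject to

$$(b^s,w^s,x^s,y^s)\in\mathcal F^s\qquad\forall s, \tag{1}$$

$$(b_1^s,y_1^s)=(b_1^{s_0},y_1^{s_0})\qquad\forall s, \tag{2}$$

$$\mathcal D(s,s')\cap\mathcal R_t^s=\emptyset\ \Rightarrow\ d_t^s=d_t^{s'}\qquad\forall t,s,s'\text{ with }h_t^s=h_t^{s'}. \tag{3}$$

This is model $(P1)$ of [7] with its Boolean variables eliminated. The additional symmetry constraint of that model is redundant by [7, Theorem 1].

Let $\mathcal N$ be the set of all $(b,x,y)$ that satisfy (2) and (3), where $b$ is binary and the entries of $x,y$ are real numbers in $[0,M]$. A *formulation* of $\mathcal N$ is a finite system of linear constraints in $(b,x,y)$ and in auxiliary continuous and integer variables, whose solution set projects onto $\mathcal N$. Its *size* is the total number of variables, constraints and nonzero coefficients.

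A *pairwise model* keeps (3) only for selected triples $(t,s,s')$. The reduced model $(P2)$ of [7] is an example. It keeps $\frac S2\sum_i(q_i-1)$ pairs with $\theta^s\neq\theta^{s'}$ in each period. For complete $\mathcal S$, the later reductions [1, 3, 9] lower this number to

$$H_tN\sum_{i=1}^I\Big(1-\frac1{q_i}\Big)\ \ge\ \frac{H_tNI}{2}. \tag{4}$$

No pairwise model of $\mathcal N$ can use fewer such pairs when $n_t\ge1$. To see this, reveal all sources except $i$ in period 1, and never reveal $i$. For each history in $\mathcal H_t$, the scenarios on each of the $N/q_i$ grid lines in direction $i$ must be connected by retained pairs on that line. This takes $q_i-1$ pairs with $\mathcal D(s,s')=\{i\}$. Summing over lines, histories and sources gives (4).

Hence every pairwise model of $\mathcal N$ on a complete scenario set has at least $\Lambda I/2$ scalar conditional equalities on $x$ and $y$ alone.

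## 6. Model properties

We first restate non-anticipativity in terms of anchors. We then obtain a small network that can join all scenarios to their anchors, and write constraints that force it to do so. The first proposition is a variant of the induction in [7, Proposition 1].

**Proposition 1.** *Let $(b,x,y)$, with $b$ binary, satisfy (2).*

*(a) Condition (3) holds if and only if*

$$a_t^s=a_t^{s'}\ \Rightarrow\ d_t^s=d_t^{s'}\qquad\forall t,s,s'\text{ with }h_t^s=h_t^{s'}. \tag{5}$$

*(b) If (3) holds and $h_t^s=h_t^{s'}$, then $\mathcal C_t^s$ and $\mathcal C_t^{s'}$ are equal or disjoint.*

*Proof.* See Appendix A. □

**Proposition 2.** *There is a network $G=(V,E)$ with terminal set $\Theta$ and $|V|+|E|=O(N\log I)$ that realizes every connected partition of $\Theta$. It can be constructed deterministically in time polynomial in $N$.*

*Proof.* See Appendix C, which uses the lemmas of Appendix B. □

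We now define the new model. Binary variables $r_{i,t}^s$, with $r_{i,0}^s=0$, record which sources have been revealed:

$$r_{i,t}^s\ge r_{i,t-1}^s,\qquad r_{i,t}^s\ge b_{i,t}^s,\qquad r_{i,t}^s\le r_{i,t-1}^s+b_{i,t}^s\qquad\forall i,t,s. \tag{6}$$

Orient the edges of $G$ arbitrarily. For each period $t$ and each $h\in\mathcal H_t$ we take a separate copy of the following variables and constraints, and we suppress the indices $t,h$.

- Each vertex $v$ has a continuous vector $U_v\in\mathbb R^{n_t}$ and integer variables $\beta_v,\lambda_v$.
- Each edge $e$ has a binary variable $z_e$, equal to 1 when $e$ is closed, and an integer flow $f_e$ of either sign.
- Each terminal $\theta$ has a binary variable $\eta_\theta$ that allows it to absorb flow. We put $\eta_v=0$ at all other vertices.

The constant $\delta_v$ is 1 if $v=\theta^s$ for some $s$ with $h_t^s=h$, and 0 otherwise. The constraints are

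$$U_{\theta^s}=u_t^s,\qquad \beta_{\theta^s}=\sum_i2^{i-1}b_{i,t+1}^s,\qquad \lambda_{\theta^s}=\sum_i\kappa_i\theta_i^s\,r_{i,t}^s\qquad\forall s\text{ with }h_t^s=h, \tag{7}$$

$$\left.\begin{aligned}|U_v-U_{v'}|&\le M(1-z_e)\\ |\beta_v-\beta_{v'}|&\le N(1-z_e)\\ |\lambda_v-\lambda_{v'}|&\le N(1-z_e)\\ |f_e|&\le Nz_e\end{aligned}\right\}\qquad\forall e=vv'\in E, \tag{8}$$

$$|\lambda_\theta-\kappa(\theta)|\le N(1-\eta_\theta)\qquad\forall\theta\in\Theta, \tag{9}$$

$$\sum_{e\text{ leaving }v}f_e-\sum_{e\text{ entering }v}f_e\ \ge\ \delta_v-N\eta_v\qquad\forall v\in V. \tag{10}$$

Each absolute value stands for two linear inequalities per component. Constraint (10) is the usual single-commodity flow certificate of connectivity (Gavish and Graves [6]).

Model $(P3)$ is obtained from $(P1)$ by replacing (3) with (6)–(10).

**Theorem 1.** *Let the decisions be bounded as in section 3, and let $\mathcal S\subseteq\Xi\times\Theta$.*

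*(a) Constraints (2) and (6)–(10), with $b$ binary and $0\le x,y\le M$, are a formulation of $\mathcal N$. Hence $(P1)$ and $(P3)$ have the same feasible and the same optimal vectors $(b,w,x,y)$.*

*(b) Every constraint of this formulation contains at most two continuous variables. Its size is*

$$O\Big(\nu+N\log I\sum_tH_t(n_t+1)\Big).$$

*If $\mathcal S$ is complete, this is $O(\nu+\Lambda\log I)$.*

*Proof.* (a) By (6), $r_{i,t}^s=1$ exactly when $i\in\mathcal R_t^s$. The last equation in (7) therefore says that $\lambda_{\theta^s}=\kappa(a_t^s)$.

Suppose that the constraints of the formulation hold. Fix $t$ and $s$, and consider the copy of $G$ for $(t,h_t^s)$. Let $V'$ be the component of $\theta^s$ in the graph of closed edges. By (8), the values $U_v,\beta_v,\lambda_v$ are constant on $V'$, and no flow enters or leaves $V'$. Summing (10) over $V'$ gives

$$0\ \ge\ 1-N\sum_{v\in V'}\eta_v .$$

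So $V'$ contains a terminal $\theta$ with $\eta_\theta=1$. By (9),

$$\kappa(\theta)=\lambda_\theta=\lambda_{\theta^s}=\kappa(a_t^s),$$

and hence $\theta=a_t^s$. Thus $u_t^s$ is the value of $U$ at $a_t^s$, and $b_{t+1}^s$ is the binary expansion of the value of $\beta$ there. This proves (5). Proposition 1(a) now gives $(b,x,y)\in\mathcal N$.

Conversely, let $(b,x,y)\in\mathcal N$, define $r$ by (6), and fix $t$ and $h$. By Proposition 1(b), the distinct cells $\mathcal C_t^s$ with $h_t^s=h$ are disjoint. Each of them is connected in the grid. Together with the remaining points as singletons, they form a connected partition of $\Theta$. By Proposition 2, we can choose $z$ so that the closed edges realize it.

On the component that contains $\mathcal C_t^s$, give $U,\beta,\lambda$ the constant values prescribed for $s$ in (7). These values are well defined by (5), since equal cells have equal anchors. On all other components use the value zero. Put $\eta_\theta=1$ exactly at the anchors of these cells. From each terminal with $\delta_\theta=1$, send one unit of flow along a path of closed edges to the anchor of its cell.

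Now (7) holds by construction. All entries of $U$ lie in $[0,M]$, all values of $\beta$ and $\lambda$ lie in $[0,N-1]$, and at most $N$ units of flow are sent. This gives (8). At an anchor $\theta$ we have $\lambda_\theta=\kappa(\theta)$, so (9) holds. The net outflow is at least $\delta_v-N$ at an anchor and equals $\delta_v$ at every other vertex, so (10) holds.

The statement about $(P1)$ and $(P3)$ follows because their objective and the constraints (1) contain no auxiliary variables.

(b) The first assertion follows by inspection. Since $STI\le\nu$ and $S\sum_tn_t\le\nu$, the bounds and the constraints (2), (6) and (7) have size $O(\nu)$. One copy of (8)–(10) has size $O((n_t+1)(|V|+|E|))$, and Proposition 2 gives the general bound. If $\mathcal S$ is complete, then $NH_t\le S$, so $N\log I\sum_tH_t\le STI\le\nu$. □

We turn to the lower bound. Its combinatorial part is a path counting argument of the kind introduced by Pippenger and Valiant [14] for shifting graphs, adapted here to partitions.

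**Proposition 3.** *Suppose that a network with $k$ terminals realizes partitions $\pi_1,\dots,\pi_I$. Suppose that every class has at least two terminals, and that no two terminals share a class in more than one of the partitions. Then the network has at least $\frac1{20}k\log I$ edges.*

*Proof.* See Appendix D. □

**Theorem 2.** *Let $\mathcal S$ be complete. Consider any formulation of $\mathcal N$, with $x$ and $y$ continuous, in which every constraint contains at most two continuous variables. The coefficients, the number of auxiliary variables and the number of integer variables in a constraint are unrestricted. Then the formulation has at least $\frac1{20}\Lambda\log I$ constraints. Consequently, the minimum size of such a formulation is $\Theta(\nu+\Lambda\log I)$.*

*Proof.* Form a graph whose vertices are the continuous variables, with one edge for each constraint that contains two of them. For every $t$, $h\in\mathcal H_t$ and $\theta\in\Theta$, choose one scenario $s$ with $h_t^s=h$ and $\theta^s=\theta$. Make the $n_t$ components of $u_t^s$ terminals. This gives $\Lambda$ terminals.

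Let $\pi_i$ place two terminals in the same class when they have the same period, history and component index, and their points $\theta$ differ at most in coordinate $i$. These classes have $q_i\ge2$ elements, and no two terminals share a class for two values of $i$. By Proposition 3, it suffices to show that the graph realizes each $\pi_i$.

Fix $i$. In every scenario put $b_{j,1}^s=1$ for $j\ne i$, and set all other entries of $b$ to zero. For this $b$, conditions (2) and (3) define a linear space $L$ of vectors $(x,y)$. The projection of $L$ onto two distinct terminals is the diagonal of $\mathbb R^2$ if they share a class of $\pi_i$, and is all of $\mathbb R^2$ otherwise.

The slice of $\mathcal N$ at $b$ consists of the points of $L$ with entries in $[0,M]$. It contains a neighborhood in $L$ of the vector with all entries $M/2$. It is also a countable union of projections of polyhedra, one for each value of the auxiliary integer variables. Countably many proper affine subspaces cannot cover an open subset of $L$. So one of these polyhedra, say $Q$, has a projection whose affine hull is $L$.

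The affine hull of $Q$ is defined by the constraints that hold with equality throughout $Q$. Let $L'$ be the solution space of the corresponding homogeneous equations in the continuous variables. Then $L'$ projects onto $L$. Declare an edge closed if its constraint holds with equality throughout $Q$.

Each homogeneous equation involves at most one component of the graph of closed edges. Therefore $L'$ is a direct product of spaces, one for each component. Each factor has dimension at most one, because the equation of a closed edge determines either of its two variables from the other.

If two terminals lie in the same component, the projection of $L'$ onto them has dimension at most one, so they share a class of $\pi_i$. If they lie in different components, the projection is a product of two subspaces of $\mathbb R$. Such a product is not the diagonal, so they do not share a class. Hence the closed edges realize $\pi_i$.

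Finally, every formulation has at least $\nu$ variables, and Theorem 1 supplies the matching upper bound. □

We add four remarks on the scope of these results.

1. Suppose that $\mathcal S$ is complete, there is no exogenous uncertainty, all $n_t$ equal $n\ge1$, and $y_1$ has at most $n$ components. The big-M form of the smallest pairwise model has size of order $STI(n+I)$ for $T\ge2$. Encoding $b_t^s$ as one integer, as in (7), lowers this only to order $STIn$. Theorem 1 gives order $ST(I+n\log I)$. For $n=O(I/\log I)$, this is linear in the number of decision variables.

2. The proof of Theorem 1(a) does not need $\beta$, $\lambda$ or $f$ to be integer, and $r$ may be relaxed to $[0,1]$. We declared them integer so that the formulation belongs to the class of Theorem 2. For complete $\mathcal S$, the remaining new binary variables $z$ and $\eta$ number $O(ST\log I)$, against the $STI$ variables $b$ already present.

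3. Unlike [7, Theorem 2], Theorem 1 does not require a complete scenario set. Its size bound involves $N$, however, so it is of little use when $\mathcal S$ is a very small part of $\Xi\times\Theta$.

4. Theorem 2 concerns the set $\mathcal N$ itself. It does not exclude smaller models that exploit particular constraints (1), or that use three or more continuous variables in a constraint.

## 7. Conclusions

For product scenario sets and bounded decisions, the factor $I$ that is unavoidable in pairwise models of non-anticipativity can be replaced by $O(\log I)$ without changing the feasible decisions. For continuous decisions, this order is optimal among formulations with at most two continuous variables per constraint.

The constants in the construction are large, and we do not expect it to be smaller than the pairwise model at the values of $I$ that can be solved today. We make no claim about its linear relaxation or about solution times. We do not know whether constraints with three or more continuous variables allow a formulation of smaller order of size.

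## A. Proof of Proposition 1

Fix $t,s,s'$ with $h_t^s=h_t^{s'}$, and write $\mathcal D=\mathcal D(s,s')$. The two histories also agree in all earlier periods.

Assume (3). If $\tau\le t$ and $\mathcal D\cap\mathcal R_{\tau-1}^s=\emptyset$, then (2) and (3) show that $b_1,\dots,b_\tau$ agree in $s$ and $s'$. In particular,

$$\mathcal R_\tau^s=\mathcal R_\tau^{s'}. \tag{A.1}$$

*Case 1: $\mathcal D\cap\mathcal R_t^s=\emptyset$.* By (A.1) with $\tau=t$, the two cells are equal. By (3), $d_t^s=d_t^{s'}$.

*Case 2: $\mathcal D\cap\mathcal R_t^s\ne\emptyset$.* Let $\tau$ be the first period in which $\mathcal D\cap\mathcal R_\tau^s$ contains some source $i$. By (A.1), also $i\in\mathcal R_\tau^{s'}$. Both cells of period $t$ fix coordinate $i$, and at different values. So they are disjoint and have different anchors.

The two cases prove (5) and part (b).

Conversely, assume (5) and let $\mathcal D\cap\mathcal R_t^s=\emptyset$. Suppose that $b_1,\dots,b_\tau$ agree in $s$ and $s'$ for some $\tau\le t$. This holds for $\tau=1$ by (2). Then $\mathcal R_\tau^s=\mathcal R_\tau^{s'}$, and this set is disjoint from $\mathcal D$. Hence $a_\tau^s=a_\tau^{s'}$, and (5) gives $d_\tau^s=d_\tau^{s'}$. In particular, $b_{\tau+1}$ agrees as well. Induction gives $d_t^s=d_t^{s'}$, which is (3). □

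## B. Lemmas

The first lemma uses a classical idea from the design of connection networks (see Thompson [16]): move the members of each class to consecutive positions, and then join neighbors.

**Lemma 1.** *For $1\le k'\le k$ there is a network with $k$ terminals and $O(k+k'\log 2k')$ edges that realizes every partition in which at most $k'$ terminals lie in classes of size two or more. For $k'=k$ it realizes all partitions.*

*Proof.* Take the inputs of the graph of Fact 2 as terminals. Identify $k'$ of its outputs with the inputs of the graph of Fact 1 of order $k'$. Join the outputs of the latter graph by a path.

Given a partition, use Fact 2 to lead the terminals of its nonsingleton classes, by disjoint paths, to distinct inputs of the second graph. Use Fact 1 to continue these paths disjointly so that each class arrives at consecutive outputs. Close the edges of all these paths. Also close each edge of the final path whose ends are reached from the same class. These closed edges realize the partition. □

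For the rest of this appendix, $m\ge4$ is a power of two. Let $Q_m$ be the $m$-dimensional cube graph on $W=\mathbb F_2^m$. Let $\Gamma$ be the graph on $X=W\times W$ that joins $(v,j)$ to $(v',j)$ whenever $vv'$ is an edge of $Q_m$. Thus $\Gamma$ consists of $2^m$ disjoint copies of $Q_m$. We identify its edge set with $\mathcal E=E(Q_m)\times W$, so $|\mathcal E|=m|X|/2$.

An automorphism $g$ of $\Gamma$ acts on $\psi\in\mathbb R^{\mathcal E}$ by $(g\psi)(e)=\psi(g^{-1}e)$. This action preserves the Euclidean norm $\|\cdot\|$. We write $\bar\psi$ for the mean of the entries of $\psi$, and $\mathbf 1$ for the vector of ones.

The next lemma spreads any set of edges almost evenly over $\Gamma$, on average, at a cost of $O(\log m)$ edges per vertex. Randomizing to avoid congestion goes back to Valiant and Brebner [17]. The pattern of a walk, a fixed permutation and a second walk follows the zig-zag product of Reingold et al. [15].

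**Lemma 2.** *There is a random automorphism $g$ of $\Gamma$ with the following properties.*

*(a) For every $\psi\in\mathbb R^{\mathcal E}$, $\ \|\mathbb E[g\psi]-\bar\psi\mathbf 1\|\le\|\psi\|/m$.*

*(b) There is a network with $O(|X|\log m)$ edges and terminals $\alpha^{\rm in},\alpha^{\rm out}$ for $\alpha\in X$ that realizes, for every possible value of $g$, the partition into the pairs $\{\alpha^{\rm in},(g\alpha)^{\rm out}\}$.*

*Proof.* Since $m$ is even, $|W|$ is a square, and Fact 3 gives eight permutations of $W$. A *step* is the automorphism $(v,j)\mapsto(v,\sigma j)$, where $\sigma$ is the identity with probability $1/2$ and is otherwise chosen uniformly from the eight permutations.

Let $A$ be the expected operator of a step on $\mathbb R^{\mathcal E}$, and let $\Pi$ be the operator that averages over $j$. The operator $A$ is symmetric and is the identity on the range of $\Pi$. By Fact 3, its eigenvalues on the kernel of $\Pi$ lie between $0$ and $(1+5\sqrt2/8)/2<0.95$. We can therefore fix $\ell=O(\log m)$ with

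$$\|A^\ell-\Pi\|\le0.95^\ell\le\frac1{2m}.$$

Let $\chi(v,j)=(v+j,j)$, and let $\rho$ shift the $m$ coordinates of $v$ cyclically by one place. Both are automorphisms of $\Gamma$. Define

$$g=\rho^c\,\omega'\,\chi\,\omega,$$

where $\omega$ and $\omega'$ are products of $\ell$ steps each, $c$ is uniform on $\{0,\dots,m-1\}$, and all choices are independent.

(a) Put $B=\frac1m\sum_{c=0}^{m-1}\rho^c$. The expected operator of $g$ is $BA^\ell\chi A^\ell$. The operators $A,B,\chi,\Pi$ have norm at most one, so

$$\|BA^\ell\chi A^\ell-B\Pi\chi\Pi\|\le 2\|A^\ell-\Pi\|\le\frac1m .$$

It remains to compute $B\Pi\chi\Pi\psi$. The value $(\Pi\psi)(\varepsilon,j)$ depends only on the cube edge $\varepsilon$. Call it $\psi_0(\varepsilon)$. Then $(\chi\Pi\psi)(\varepsilon,j)=\psi_0(\varepsilon+j)$. As $j$ ranges over $W$, the translate $\varepsilon+j$ ranges uniformly over the cube edges parallel to $\varepsilon$.

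Hence $\Pi\chi\Pi\psi$ assigns to each edge of $\Gamma$ the mean of $\psi$ over all edges in the same direction. The operator $B$ averages these $m$ means. All directions have equally many edges, so the result is $\bar\psi\mathbf 1$.

(b) Using the binary expansion of $c$, write $\rho^c$ as a product of $\log m$ factors, the $k$-th of which is the identity or $\rho^{2^{k-1}}$. Then $g$ is a product of $2\ell+1+\log m$ factors, each with at most nine possible values.

Build a layered graph with one more layer than there are factors, each layer being a copy of $X$. Take the factors in the order in which they are applied, and join each vertex to its possible images in the next layer. The first and last layers are the terminals. Closing the edges that correspond to the actual factors gives disjoint paths from $\alpha^{\rm in}$ to $(g\alpha)^{\rm out}$ for all $\alpha$. □

We say that a network *simulates* a graph if its terminals are the vertices of that graph and, for every forest in the graph, it realizes the partition into the components of the forest. Vertices not met by the forest count as singleton components.

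**Lemma 3.** *The disjoint union of $m^2$ copies of $\Gamma$ is simulated by a network with $O(m^2|X|\log m)$ edges.*

*Proof.* A forest uses at most a fraction $2/m$ of the edges of $\Gamma$. So an edge of $\Gamma$ is needed by at most $2m$ of the $m^2$ copies on average. We let all the copies share $4m$ connections per edge, and treat the excess separately.

*Step 1: the network.* The terminals are the pairs $(k,\alpha)$ with $1\le k\le m^2$ and $\alpha\in X$. The network has three parts.

- *Mixers.* For each $k$, take a copy of the network of Lemma 2(b). Its vertices $\alpha^{\rm in}$ are the terminals $(k,\alpha)$. Its vertices $\alpha^{\rm out}$ are new, and we call them $(k,\alpha)^{\rm out}$.
- *Hubs.* For each $e\in\mathcal E$, create $4m$ new vertices, called the *slots* of $e$. For each $\alpha\in X$, consider the $m^2$ vertices $(k,\alpha)^{\rm out}$ and the $4m^2$ slots of the $m$ edges at $\alpha$. Attach to these $5m^2$ vertices a network from Lemma 1 that realizes all their partitions.
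- *Overflow.* Attach to all $m^2|X|$ terminals the network of Lemma 1 with $k'=4m|X|\le m^2|X|$.

The mixers have $O(m^2|X|\log m)$ edges in total, and so do the $|X|$ hubs. Since $|X|=2^{2m}$, we have $\log2k'=O(m)$. So the overflow network has $O(m^2|X|)$ edges.

*Step 2: balancing the load.* Consider a forest in the union, consisting of forests $F_1,\dots,F_{m^2}$ in $\Gamma$. Let $\psi_k\in\{0,1\}^{\mathcal E}$ be the indicator vector of $F_k$. Then $\|\psi_k\|^2\le|X|$ and $\bar\psi_k\le2/m$. Hence $\mu=\sum_k\bar\psi_k$ is at most $2m$.

Let $g_1,\dots,g_{m^2}$ be independent copies of the automorphism in Lemma 2, and put $\Psi=\sum_kg_k\psi_k$. Thus $\Psi(e)$ is the number of indices $k$ with $e\in g_kF_k$. By independence and Lemma 2(a),

$$\begin{aligned}\mathbb E\|\Psi-\mu\mathbf 1\|^2&=\|\mathbb E\Psi-\mu\mathbf 1\|^2+\sum_k\mathbb E\|g_k\psi_k-\mathbb E[g_k\psi_k]\|^2\\&\le\Big(m^2\cdot\frac{\sqrt{|X|}}m\Big)^2+m^2|X|\ =\ 2m^2|X|.\end{aligned}$$

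Fix values of the $g_k$ for which $\|\Psi-\mu\mathbf 1\|^2\le2m^2|X|$. Call $e$ *heavy* if $\Psi(e)>4m$. For a heavy edge we have $\Psi(e)-\mu\ge\Psi(e)/2$, and so $(\Psi(e)-\mu)^2\ge m\Psi(e)$. Therefore

$$\sum_{e\text{ heavy}}\Psi(e)\le2m|X|. \tag{B.1}$$

Call an edge $e$ of $F_k$ *exceptional* if $g_ke$ is heavy. By (B.1), the exceptional edges of all the forests together meet at most $4m|X|=k'$ terminals.

*Step 3: closing edges.* Let the overflow network realize the partition into the components formed by the exceptional edges. Let mixer $k$ pair $(k,\alpha)$ with $(k,g_k\alpha)^{\rm out}$ for all $\alpha$.

For each edge $e$ that is not heavy, assign distinct slots of $e$ to the at most $4m$ indices $k$ with $e\in g_kF_k$. Let the hub at $\alpha$ realize the following partition. For each $k$, one class consists of $(k,\alpha)^{\rm out}$ and the slots assigned to $k$ on the edges at $\alpha$. Unassigned slots are singletons.

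A slot of $e=\alpha\alpha'$ belongs only to the hubs at $\alpha$ and $\alpha'$. If it is assigned to $k$, its only effect is to join $(k,\alpha)^{\rm out}$ and $(k,\alpha')^{\rm out}$. Through mixer $k$, it therefore joins the ends of the edge $g_k^{-1}e$ of $F_k$. Every nonexceptional edge of $F_k$ is obtained in this way.

Thus the partition generated on the terminals is the one generated by the exceptional and the nonexceptional edges together. This is the partition into the components of the given forest. □

## C. Proof of Proposition 2

Suppose that a graph is a union of subgraphs, each simulated by a network. Make these networks disjoint apart from their common terminals. Their union then simulates the whole graph, because a forest meets each subgraph in a forest. We apply this observation twice.

*Cubes.* We claim that for $0\le k\le I$ the cube $Q_k$ is simulated by a network with $O(2^k\log I)$ edges. If $k<12$, take $Q_k$ itself, which has fewer than $6\cdot2^k$ edges.

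If $k\ge12$, let $m$ be the largest power of two with $3m\le k$. Then $m\ge4$ and $k<6m$. Cover the $k$ directions by six sets of exactly $m$ directions each, allowing overlaps. The edges in the directions of one set form $2^{k-m}$ disjoint copies of $Q_m$.

The graph in Lemma 3 consists of $m^22^m$ disjoint copies of $Q_m$. This number is a power of two, and

$$m^22^m\le2^{2m}\le2^{k-m}.$$

So it divides $2^{k-m}$, and the copies for one set of directions split into groups to which Lemma 3 applies. The resulting networks have $O(2^k\log m)$ edges in total. Taking the union over the six sets proves the claim.

*The grid.* For $c\in\{0,1\}$, split each $\Theta_i$ into the pairs $\{j,j+1\}\subseteq\Theta_i$ with $j\equiv c\pmod 2$ and the leftover singletons. The products of these pieces partition $\Theta$, and each product induces a cube of dimension at most $I$ in the grid. A grid edge along which one coordinate changes from $j$ to $j+1$ lies in a cube of the partition with $c\equiv j\pmod 2$.

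The grid is therefore a union of cubes whose vertex counts sum to $2N$. By the claim, it is simulated by a network with $O(N\log I)$ edges. After isolated nonterminals are deleted, the network also has $O(N\log I)$ vertices.

Given a connected partition, choose a spanning tree in each class. These trees form a forest whose components are the classes, so the network realizes the partition.

All parts of the network are built from the explicit objects of Facts 1–3, in time polynomial in $N$. Randomness was used only to prove that suitable closed edges exist. □

## D. Proof of Proposition 3

Let $E$ be the edge set of the network. Replace each vertex of degree $j\ge1$ by a path on $j$ vertices, and attach one of its incident edges to each vertex of the path. If the vertex was a terminal, make one vertex of the path a terminal. The new network has maximum degree at most three and at most $3|E|$ edges. It still realizes each $\pi_i$, since all the added edges can be closed.

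For a terminal $a$, let $\operatorname{dist}_i(a)$ be the distance in the new network from $a$ to the nearest other terminal in its class of $\pi_i$.

Fix $i$ and a set of closed edges realizing $\pi_i$. In the component of each class choose a spanning tree, and take a closed walk that traverses each tree edge twice. Cut the walk at one visit of each terminal of the class. The segment that starts at $a$ ends at a different terminal of the class, so its length is at least $\operatorname{dist}_i(a)$. The trees of different classes are disjoint. Hence

$$\sum_a\operatorname{dist}_i(a)\le6|E|. \tag{D.1}$$

Now fix $a$. By hypothesis, its nearest partners in $\pi_1,\dots,\pi_I$ are distinct. For each integer $\ell\ge1$, at most $3(2^\ell-1)\le3^\ell$ other vertices lie within distance $\ell$ of $a$. So the $j$-th smallest of the numbers $\operatorname{dist}_i(a)$ is at least $\log_3j$. Since $I!\ge I^{I/2}$,

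$$\sum_{i=1}^I\operatorname{dist}_i(a)\ge\log_3(I!)\ge\frac I2\log_3I. \tag{D.2}$$

Summing (D.1) over $i$ and (D.2) over $a$ gives $6I|E|\ge\frac12kI\log_3I$. Therefore

$$|E|\ge\frac{k\log_3I}{12}\ge\frac{k\log I}{20}.$$

□

## References

1. Apap, R.M., Grossmann, I.E.: Models and computational strategies for multistage stochastic programming under endogenous and exogenous uncertainties. Comput. Chem. Eng. **103**, 233–274 (2017)
2. Beneš, V.E.: Mathematical Theory of Connecting Networks and Telephone Traffic. Academic Press, New York (1965)
3. Boland, N., Dumitrescu, I., Froyland, G., Kalinowski, T.: Minimum cardinality non-anticipativity constraint sets for multistage stochastic programming. Math. Program. **157**, 69–93 (2016)
4. Christian, B., Vinel, A., Zheng, Z., Cremaschi, S.: A graph theoretic approach to non-anticipativity constraint generation in multistage stochastic programs with incomplete scenario sets. arXiv:1908.01792 (2019)
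5. Gabber, O., Galil, Z.: Explicit constructions of linear-sized superconcentrators. J. Comput. Syst. Sci. **22**, 407–420 (1981)
6. Gavish, B., Graves, S.C.: The travelling salesman problem and related problems. Working paper, Operations Research Center, MIT (1978)
7. Goel, V., Grossmann, I.E.: A class of stochastic programs with decision dependent uncertainty. Math. Program. **108**, 355–394 (2006)
8. Goemans, M.X.: Smallest compact formulation for the permutahedron. Math. Program. **153**, 5–11 (2015)
9. Gupta, V., Grossmann, I.E.: Solution strategies for multistage stochastic programming with endogenous uncertainties. Comput. Chem. Eng. **35**, 2235–2247 (2011)
10. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. **43**, 439–561 (2006)
11. Hooshmand, F., MirHassani, S.A.: Efficient constraint reduction in multistage stochastic programming problems with endogenous uncertainty. Optim. Methods Softw. **31**, 359–376 (2016)
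12. Hromkovič, J., Kanarek, P., Klasing, R., Loryś, K., Unger, W., Wagener, H.: On the size of permutation networks and consequences for efficient simulation of hypercube algorithms on bounded-degree networks. SIAM J. Discrete Math. **23**, 1612–1645 (2009)
13. Jonsbråten, T.W., Wets, R.J.-B., Woodruff, D.L.: A class of stochastic programs with decision dependent random elements. Ann. Oper. Res. **82**, 83–106 (1998)
14. Pippenger, N., Valiant, L.G.: Shifting graphs and their applications. J. ACM **23**, 423–432 (1976)
15. Reingold, O., Vadhan, S., Wigderson, A.: Entropy waves, the zig-zag graph product, and new constant-degree expanders. Ann. of Math. **155**, 157–187 (2002)
16. Thompson, C.D.: Generalized connection networks for parallel processor intercommunication. IEEE Trans. Comput. **C-27**, 1119–1125 (1978)
17. Valiant, L.G., Brebner, G.J.: Universal schemes for parallel communication. In: Proc. 13th ACM Symposium on Theory of Computing, 263–277 (1981)
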